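# On the Cost of Adapting to Sharpness: When Greedy Cannot Be Parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torrico, Singh and Pokutta studied the problem of choosing $k$ of $n$ elements to maximize a $(c,\theta)$-sharp monotone submodular function. They showed that the greedy algorithm has ratio $\rho=1-(1-\theta/c)^{1/\theta}$ under both of their notions, monotonic sharpness and submodular sharpness. We ask whether faster algorithms can keep this guarantee.

Fix $0<\theta<1$ and let $k$ be at most a small constant fraction of $n$. Under submodular sharpness with $c=1$, every randomized polynomial-query algorithm with ratio $\rho$ needs $\Omega(k\log(n/k)/\log n)$ adaptive rounds. This matches the $k$ rounds of greedy when $k\le n^{1-\Omega(1)}$, and it reaches $\Omega(n/\log n)$ for linear $k$. For ratio $\rho-\epsilon$ and $c$ near $1$, the cost is governed by $\Delta=\epsilon+(c-1)^2$. When $\Delta$ lies between $(\log n)/k$ and a small constant, $\Theta(1/\Delta)$ passes are necessary and sufficient for polynomial-query streaming algorithms that query only a small buffer of elements. In the same range, $\Theta(n/\Delta)$ operations are necessary and sufficient on an oracle whose query set changes one element at a time. Under monotonic sharpness, $O(n\log(1/\epsilon))$ such operations suffice.

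## 1 Introduction

The greedy algorithm for monotone submodular maximization scans the ground set $k$ times, and each scan must wait for the previous one. For the classical ratio $1-1/e$, most of this effort can be avoided at the price of a small loss $\epsilon$. It is enough to compute $O(n\log(1/\epsilon))$ marginal values (Mirzasoleiman et al., 2015), or to read a randomly ordered stream once (Agrawal et al., 2019; Liu et al., 2021).

Greedy usually does much better than $1-1/e$. Torrico, Singh and Pokutta (2020) proposed *sharpness* as an explanation, and proved that greedy benefits from it without knowing its parameters. Can their theorems be strengthened so that a fast algorithm takes the place of greedy?

We show that the answer depends on the notion of sharpness. Our contributions are: (1) a lower bound showing that, at $c=1$, the guarantee under submodular sharpness requires nearly as many sequential steps as greedy takes; (2) matching bounds on the passes and the incremental work needed to come close to that guarantee; and (3) a proof that under monotonic sharpness the work grows only logarithmically with the accuracy.

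### 1.1 Problem Formulation

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. For any set function $g$, write $g_S(e)=g(S+e)-g(S)$. Given a value oracle for $f$, we consider

$$\mathrm{OPT}=\max\{f(S):|S|\le k\}.$$

Sets of size at most $k$ are *feasible*. Throughout, $c\ge1$, $\theta\in(0,1)$ is fixed, and $p=1/\theta$. The following two conditions are due to Torrico et al. (2020).

**Definition 1 (Sharpness).** The function $f$ is *$(c,\theta)$-submodular sharp* if some optimal set $S^*$ satisfies

$$\max_{e\in S^*\setminus S}f_S(e)\ \ge\ \frac1{kc}\,(\mathrm{OPT}-f(S))^{1-\theta}\,\mathrm{OPT}^{\theta}\tag{1}$$

for all feasible $S$, where an empty maximum is $0$. It is *$(c,\theta)$-monotonic sharp* if instead

$$\sum_{e\in S^*\setminus S}f_S(e)\ \ge\ \left(\frac{|S^*\setminus S|}{kc}\right)^{p}\mathrm{OPT}.\tag{2}$$

They showed that (2) implies (1), and that under either condition greedy has ratio at least

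$$\rho=1-(1-\theta/c)^{p}.$$

A randomized algorithm has ratio $\rho-\epsilon$ on a class if its expected value is at least $(\rho-\epsilon)\mathrm{OPT}$ on every instance in the class. Resource bounds must hold on every run. We consider four resources.

- *Adaptive rounds.* The queries of a round depend only on answers from earlier rounds.
- *MapReduce rounds.* In a round, each machine holds a limited number of elements and adaptively queries subsets of them. Elements may be replicated freely.
- *Passes.* A streaming algorithm keeps a limited buffer of elements and queries only subsets of the buffer. It may remember any other information.
- *Work.* The algorithm maintains a single query set, initially empty. One operation inserts an element, deletes an element, or evaluates $f$ on the set. All other computation is free.

Greedy uses $k$ adaptive rounds, $k$ passes and $O(nk)$ work. For its lazy, threshold and stochastic variants, work is proportional to the number of marginal values computed.

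### 1.2 Our Contributions and Results

For $\epsilon\ge0$, put

$$\Delta=\epsilon+(c-1)^2,$$

with the convention $1/0=\infty$. Hidden constants may depend on $\theta$.

#### 1.2.1 Submodular Sharpness

We prove one lower bound in a model that captures all four resources.

**Definition 2 (Staged Algorithm).** An *$(\ell,M,Q)$-algorithm* runs in $\ell$ stages and then outputs a feasible set. In each stage, at most $Q$ processors start with all information from earlier stages and run without communicating. Each makes at most $Q$ adaptive queries. For each processor, the union of its queries of size at most $2k$ contains at most $M$ elements. Larger queries may contain any elements.

**Theorem 1.** *For every $\theta\in(0,1)$ there is $\gamma>0$ with the following property. Let $c\ge1$, $\epsilon\ge0$, $2k\le M\le\gamma n$ and $Q\ge n$. If a randomized $(\ell,M,Q)$-algorithm has ratio $\rho-\epsilon$ on $(c,\theta)$-submodular sharp functions, then*

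$$\ell+1\ \ge\ \gamma\cdot\min\left\{\frac1\Delta,\ \frac{k\log(n/M)}{\log Q}\right\}.$$

*This holds even if the algorithm knows $c$, $\theta$ and $\mathrm{OPT}$.*

**Corollary 1.** *Fix $\theta\in(0,1)$, and let $k\le\gamma'n$ for a small enough constant $\gamma'>0$. A polynomial-query algorithm with ratio $\rho-\epsilon$ on $(c,\theta)$-submodular sharp functions needs:*

1. *$\Omega(\min\{1/\Delta,\ k\log(n/k)/\log n\})$ adaptive rounds;*
2. *$\Omega(\min\{1/\Delta,\ k\})$ MapReduce rounds, if machines hold at most $M$ elements and $2k\le M\le n^{1-\Omega(1)}$;*
3. *$\Omega(\min\{1/\Delta,\ k/\log n\})$ passes, if the buffer holds at most $\gamma'n$ elements, even when every pass is in random order;*
4. *$\Omega(n\cdot\min\{1/\Delta,\ k/\log n\})$ work.*

*Each bound applies once its minimum exceeds a sufficiently large constant.*

Consider $c=1$ and $\epsilon=0$, where $\rho$ ranges over $(1-1/e,1)$ as $\theta$ varies. Among polynomial-query algorithms with this ratio, greedy uses an asymptotically optimal number of rounds for $k\le n^{1-\Omega(1)}$. For all $k\le\gamma'n$, its rounds, passes and work are optimal up to a factor $O(\log n)$.

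For passes and work, the dependence on both $\epsilon$ and $c$ is tight.

**Theorem 2.** *For every integer $N\ge1$, there is a deterministic algorithm that uses $4N+2$ passes, a buffer of $k+1$ elements and $O(nN)$ work, and has ratio*

$$\rho+\frac{(c-1)^2}{44}-\frac1N$$

*on $(c,\theta)$-submodular sharp functions, for all $c\in[1,2]$ and $\theta\in(0,1)$.*

For $\Delta>0$, taking $N=\lceil44/\Delta\rceil$ gives ratio $\rho-\epsilon$. In the setting of Corollary 1, with $\Delta$ between $(\log n)/k$ and a small constant, the optimal costs are therefore $\Theta(1/\Delta)$ passes and $\Theta(n/\Delta)$ work. Little is lost by assuming $c\le2$, since $\rho\le1/c$.

#### 1.2.2 Monotonic Sharpness

The stronger condition (2) is much cheaper to exploit.

**Theorem 3.** *Fix $\theta\in(0,1)$. For $c\in[1,2]$ and $\epsilon\in(0,1/2]$, stochastic greedy with a suitable sampling rate has ratio $\rho-\epsilon$ on $(c,\theta)$-monotonic sharp functions, using $O(n\log(1/\epsilon))$ work.*

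Thus the two notions come with the same guarantee $\rho$ but with different costs. At $c=1$, the work per element is $O(\log(1/\epsilon))$ under (2) and, in the range above, $\Theta(1/\epsilon)$ under (1).

### 1.3 Related Work

**Adaptivity.** Balkanski and Singer (2018) proved that ratio $1/\log n$ requires $\Omega(\log n/\log\log n)$ rounds. The closest work to ours is by Li, Liu and Vondrák (2020). They showed that $\ell$ rounds give ratio at most $1-1/e-\Omega(\min\{1/\ell,\log^2n/\ell^3\})$, for $\ell$ up to a small power of $n$. Their bound is $\Omega(1/\epsilon)$ only up to about $\log n$ rounds, after which it grows like $\epsilon^{-1/3}$. Ours remains $\Omega(1/\epsilon)$ up to $n/\log n$ rounds. The target ratios and function classes differ, so neither theorem implies the other.

An $\Omega(n/\log n)$ round bound is known for exact submodular minimization (Chakrabarty et al., 2022). We know of no earlier near-linear round bound against randomized algorithms for a submodular maximization guarantee that is attainable in polynomial time.

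**Streams, MapReduce and queries.** Ratio $1-1/e-\epsilon$ is attainable in $O(1/\epsilon)$ MapReduce rounds (Barbosa et al., 2016). The closest streaming lower bounds concern a single pass in adversarial order (Feldman et al., 2020), or ratios above the greedy guarantee (McGregor and Vu, 2019; Liu et al., 2021). Corollary 1 concerns a ratio that greedy does achieve. For unrestricted queries, nearly linear lower bounds are known (Li, Feldman, Kazemi and Karbasi, 2022).

**Sources of the techniques.** Hiding an optimal set behind a function of $|S|$ goes back to Nemhauser and Wolsey (1978); see also Vondrák (2013). Our base function modifies the product form used in such arguments. The value $1-(1-\theta)^{1/\theta}$ also arises for $k=\theta n$ (Filmus et al., 2024). Layers that are revealed one round at a time appear in the two maximization lower bounds above.

Our chain of layers is a discrete version of the zero-chain of Carmon et al. (2020). Yue et al. (2023) used a zero-chain to show that gradient descent is optimal under the Polyak–Łojasiewicz inequality, the continuous counterpart of (1). The new task here is to embed such a chain in a submodular function that satisfies (1) at *every* feasible set and is nearly tight for $\rho$.

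The algorithms in Theorems 2 and 3 are standard up to parameters (Badanidiyuru and Vondrák, 2014; Chakrabarti and Kale, 2015; Mirzasoleiman et al., 2015). We contribute only their analysis under sharpness.

## 2 Analysis of Submodular Sharpness

The hard function has the form $f=F-\eta P$. The base function $F$ hides $S^*$, so that every set of size $k$ that an algorithm can find has $F$-value close to $\rho$. The penalty $P$ can be avoided only by following a chain of about $k/h$ hidden layers. Its second differences are at least $-O(1/(hk))$, while those of $F$ are at most $-\Omega(1/k^2)$ wherever $P$ is active. We can therefore take $\eta=\Theta(h/k)$ and keep submodularity.

Below, $\kappa$ and $C$ denote positive constants that depend only on $\theta$ and may change from line to line.

### 2.1 Hiding the Optimal Solution

Let $\xi=(1-\theta)/120$, and let $\lambda\in(0,\xi]$ be a small constant, fixed in Lemma 1. For an integer $r$, put

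$$\alpha=c-1,\qquad a=2\alpha/\lambda,\qquad \sigma=\frac1{ck},\qquad \delta=r\sigma.$$

In Sections 2.1 and 2.2 we assume that $a\le1$ and $C_1\le r\le k/10$, where $C_1$ is a large constant. In particular $c\le5/4$, and $k$ is large enough that $2\sigma\le\xi$.

Fix $S^*\subseteq V$ of size $k$. We associate with a set $S$ the point

$$(x,y)=\big(\sigma|S\cap S^*|,\ \sigma|S\setminus S^*|\big)\in[0,1]\times[0,\infty),$$

and regard functions on this strip as set functions. Define

$$s=x+y,\qquad u=(x-\theta y-\delta)_+,\qquad w=s-u=\min\{s,\ (1+\theta)y+\delta\}.$$

We call $S$ *balanced* if $u=0$. With the convention $0/0=0$, let

$$A=1-\theta w,\qquad K=\frac{(w-a/2)\,u^2}{s+a},\qquad B=A-u+\lambda K,\qquad \varphi(s)=\frac{\alpha as}{s+a}.$$

Let $U=\{B>0\}$. Put $G=A^{p-1}B$ on $U$ and $G=0$ elsewhere, and define

$$F=1-G+\varphi(s).$$

On a first reading one may take $c=1$, so that $a=0$ and $\varphi=0$. The term $K$ then serves only to make $F$ strictly concave in $x$. The penalty will be supported in the region

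$$\mathcal R=\{(x,y):\ y\ge1/20,\ s\le1+3\xi\}.$$

**Lemma 1.** *If $\lambda$ is small enough and $C_1$ is large enough, then:*

1. *The set function $F$ is monotone and submodular, with $F(\emptyset)=0$. On balanced sets, $F=1-(1-\theta s)_+^p+\varphi(s)$.*
2. *On $\mathcal R$ we have $G\ge(2\xi)^p$. There, the first partial derivatives of $F$ are continuous and at least $\kappa$. Off the line $x=\theta y+\delta$, all its second partial derivatives there are at most $-\kappa$.*
3. *The set $S^*$ maximizes $F$ over feasible sets, and $\kappa\delta\le1-F(S^*)\le C\delta$.*
4. *For every feasible $S$ and every $e\in S^*\setminus S$, we have $ck\,F_S(e)\ge F(S^*)\,G(S)^{1-\theta}$.*

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $\lambda$. Since $|w-a/2|\le s+a$ and $u\le s+a$, we have $|K|\le u^2$. For the same reason, as a function of $(w,u)$, the first derivatives of $K$ are $O(u)$ and its second derivatives are $O(1)$. As $u\le1$, on $U$ we have

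$$0<B\le A-(1-\lambda)u,\qquad 0<A\le1,\qquad u/A\le1+2\lambda.\tag{3}$$

**1.** Where $u>0$, we have $(w_x,u_x)=(0,1)$ and $(w_y,u_y)=(1+\theta,-\theta)$. Hence $B_x=-1+O(\lambda)$ and $B_y=-\theta^2+O(\lambda)$ there. Where $u=0$, we have $B=A=1-\theta s$. So $B$ decreases in both variables, and $U$ is closed downward. Since $0<G\le B$ on $U$, the function $G$ is continuous on the whole strip.

On the part of $U$ with $u=0$ we have $G=A^p$. Its first partial derivatives equal $-A^{p-1}$ and its second partial derivatives equal $(1-\theta)A^{p-2}$. This also gives the formula for balanced sets and $F(\emptyset)=0$.

On the part of $U$ with $u>0$, (3) shows that $\lambda A^{p-1}K$ has first derivatives $O(\lambda uA^{p-1})$ and second derivatives $O(\lambda A^{p-1})$. Differentiating $A^{p-1}(A-u)$, we obtain

$$\begin{aligned}
G_x&=-A^{p-1}\,[\,1+O(\lambda u)\,],\\
G_y&=-A^{p-1}\,[\,1-(1-\theta^2)u/A+O(\lambda u)\,],\\
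G_{xy}&=(1-\theta^2)A^{p-2}\,[\,1+O(\lambda)\,],\\
G_{yy}&=(1-\theta^2)A^{p-2}\,[\,1-\theta-(1-\theta-2\theta^2)u/A+O(\lambda)\,].
\end{aligned}\tag{4}$$

By (3), the second bracket is at least $\theta^2-O(\lambda)$, and the last is at least $\min\{1-\theta,2\theta^2\}-O(\lambda)$. For small $\lambda$, all four brackets therefore exceed a positive constant. The first derivatives on the two sides of the line $x=\theta y+\delta$ agree on that line, so $G$ is continuously differentiable on $U$.

The remaining second derivative must be computed exactly. For $u>0$,

$$K_{xx}=\frac{(2w-a)(w+a)^2}{(s+a)^3}=\frac{2w^3+3aw^2-a^3}{(s+a)^3},\qquad \varphi''(s)=-\frac{\lambda a^3}{(s+a)^3}.$$

Since $A^{p-1}\le1$, it follows that

$$F_{xx}=-\lambda A^{p-1}K_{xx}+\varphi''(s)\ \le\ -\frac{2\lambda A^{p-1}w^3}{(s+a)^3}\ \le\ 0.\tag{5}$$

The function $\varphi$ is nondecreasing and concave. So on $U$, both $F_x$ and $F_y$ are at least $\varphi'(s)$ and are nonincreasing in both variables. Outside $U$, the right partial derivatives of $F$ equal $\varphi'(s)$. Because $U$ is closed downward, the right partial derivatives are nonnegative and nonincreasing on the whole strip. Marginal values are integrals of these derivatives over steps of length $\sigma$, so $F$ is monotone and submodular.

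**2.** On $\mathcal R$ we have $w\ge y\ge1/20$, and so

$$A-u=1-s+(1-\theta)w\ge3\xi.$$

Hence $A\ge B\ge3\xi-\lambda\ge2\xi$, which gives $G\ge(2\xi)^p$. The derivative bounds follow from (4), (5) and the formulas for $u=0$.

**3.** By monotonicity it suffices to consider sets of size $k$, for which $s=1/c$. With this $s$ fixed, let $g(w)$ be the expression $A^{p-1}B$ at $u=s-w$, for $w\in[0,s]$. Since $1-s=\alpha s$,

$$g(0)=\alpha s-\frac{\alpha s^2}{s+a}=\varphi(s).$$

Here $A\in[1-\theta,1]$, and $g'(w)=(1-\theta)A^{p-2}u+O(\lambda u)$ lies between $\kappa u$ and $Cu$. Thus $g>0$ on $(0,s]$, and sets of size $k$ satisfy

$$F=1-\int_0^w g'(t)\,dt.$$

All such sets have $w\ge\delta$, with equality for $S^*$. The claim follows because $\delta\le s/10$.

**4.** By item 3, $G(S)\ge1-F(S)\ge\kappa r\sigma$. Since $|G_x|\le2$ and $r$ is large, the segment from $S$ to $S+e$ lies in $U$. On this segment $s\le1+\xi$, so $A\ge(1-\theta)/2$. Consequently $-G_x\ge\kappa$ and $|G_{xx}|\le C$ along it, and

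$$ck\,F_S(e)\ \ge\ (1-C\sigma)\,(-G_x(S)).$$

For large $r$, item 3 gives $1-C\sigma\ge F(S^*)$. Finally, (3) gives $B/A\le1-u/2$. By (4), for small $\lambda$,

$$G^{1-\theta}=A^{p-1}(B/A)^{1-\theta}\le A^{p-1}\left(1-\frac{(1-\theta)u}2\right)\le-G_x.\qquad\square$$

### 2.2 Adding a Chain of Layers

Let $h$ be an integer with $1\le h\le k/8$, and let $T=\lfloor k/(2h)\rfloor$. Let $D_1,\dots,D_T\subseteq V$ be disjoint *layers*, each containing exactly $2h$ elements of $S^*$. For a set $S$, write $z_t=|S\cap D_t|$, with $z_0=2h$ and $z_{T+1}=0$. Define

$$\Psi(z)=\min\left\{1,\frac{(z-h)_+^2}{h^2}\right\},\qquad b(S)=\sum_{t=1}^T\Psi(z_{t-1})\min\{z_t,2h\},\qquad J(S)=|S|-b(S).$$

A layer after the first earns credit in $b$ only when $S$ has more than $h$ elements in the preceding layer. The function $J$ measures the part of $S$ that earns no credit.

**Lemma 2.**

1. *For every $S$ and distinct $e,e'\notin S$, we have $|J_S(e)|\le4$ and $J_{S+e'}(e)-J_S(e)\ge-4/h$.*
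2. *For every feasible $S\ne S^*$, some $e\in S^*\setminus S$ satisfies $J(S+e)\le\max\{J(S),k/2\}$.*

*Proof.* **1.** Elements outside the layers have $b_S(e)=0$. For $e\in D_t$,

$$b_S(e)=\Psi(z_{t-1})\,\mathbf 1[z_t<2h]+\big(\Psi(z_t+1)-\Psi(z_t)\big)\min\{z_{t+1},2h\}.\tag{6}$$

The increments of $\Psi$ lie in $[0,2/h]$, and each exceeds the previous one by at most $2/h^2$. So (6) lies in $[0,5]$. Adding $e'$ raises it by at most $2/h$ if $e'$ is in an adjacent layer, by at most $4/h$ if $e'\in D_t$, and not at all otherwise. Now use $J_S(e)=1-b_S(e)$.

**2.** Suppose that $z_t<2h$ for some $t\le T$, and take the first such $t$. Then $S$ misses an element $e\in S^*\cap D_t$, and $\Psi(z_{t-1})=1$. By (6), $b_S(e)\ge1$, so $J(S+e)\le J(S)$. If there is no such $t$, then $J(S+e)\le k+1-2hT\le2h$ for every $e\in S^*\setminus S$. $\square$

Fix smooth functions $\chi,\omega,\beta:[0,\infty)\to[0,1]$, depending only on $\theta$, such that:

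- $\chi=0$ on $[0,1/10]$ and $\chi=1$ on $[3/20,\infty)$;
- $\omega$ is nondecreasing, with $\omega=0$ on $[0,1/2]$ and $\omega=1$ on $[3/4,\infty)$;
- $\beta(s)=e^{-s/\xi}$ on $[0,1+\xi]$ and $\beta=0$ on $[1+2\xi,\infty)$.

Define

$$P(S)=\chi(y)\,\beta(s)\,\omega(J(S)/k),\qquad f=F-\eta P.$$

The factor $\chi$ turns the penalty off near subsets of $S^*$, where $F$ is almost linear. The decay of $\beta$ is needed because a penalized set is farther from the optimum, so (1) demands a larger marginal value there.

**Lemma 3.** *There is a constant $\kappa_0>0$ such that, for $0\le\eta\le\kappa_0h/k$, the function $f$ is monotone, submodular and $(c,\theta)$-submodular sharp. Moreover, $f(\emptyset)=0$ and $\mathrm{OPT}=f(S^*)=F(S^*)$.*

*Proof.* Write $P(S)=\Pi(x,y,J(S)/k)$. The function $\Pi$ has bounded first and second derivatives, and its derivative $\Pi_3$ in the last argument is nonnegative. By Lemma 2, adding an element changes each argument by $O(1/k)$. Hence $|P_S(e)|\le C/k$.

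For distinct $e,e'\notin S$, expand $\Pi$ around the point of $S$. The linear terms in $x$ and $y$ cancel in the second difference, which leaves

$$P_{S+e'}(e)-P_S(e)=\Pi_3\cdot\frac{J_{S+e'}(e)-J_S(e)}k+O(k^{-2})\ \ge\ -\frac C{hk}.$$

If $P$ vanishes on $S$, $S+e$, $S+e'$ and $S+e+e'$, the submodular inequality for these sets is inherited from $F$. Otherwise one of them has $y>1/10$ and $s<1+2\xi$. Since $2\sigma\le\xi$, all four then lie in the convex region $\mathcal R$. By Lemma 1(2),

$$f_{S+e'}(e)-f_S(e)\le-\kappa\sigma^2+\frac{C\eta}{hk}\le0$$

for small $\kappa_0$. In the same way, either $f_S(e)=F_S(e)\ge0$ or $f_S(e)\ge\kappa\sigma-C\eta/k\ge0$. So $f$ is monotone and submodular. Since $P\ge0$ and $P$ vanishes on subsets of $S^*$, we have $f(\emptyset)=0$ and $\mathrm{OPT}=f(S^*)=F(S^*)\le1$.

It remains to check (1), which is trivial for $S=S^*$. For any other feasible $S$, take $e$ from Lemma 2(2). Adding $e$ leaves $y$ unchanged and does not increase $\omega(J/k)$. Hence $P(S+e)\le e^{-\sigma/\xi}P(S)$. Using $1-e^{-\sigma/\xi}\ge\sigma/(2\xi)$ and Lemma 1(4), we get

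$$ck\,f_S(e)\ \ge\ \mathrm{OPT}\cdot G(S)^{1-\theta}+\frac{\eta P(S)}{2\xi}.\tag{7}$$

On the other hand, $\mathrm{OPT}-f(S)\le\mathrm{OPT}\,(1-f(S))$ and $1-f(S)\le G(S)+\eta P(S)$. If $P(S)>0$, then $G(S)^{-\theta}\le1/(2\xi)$ by Lemma 1(2). Concavity of $t\mapsto t^{1-\theta}$ now gives

$$(\mathrm{OPT}-f(S))^{1-\theta}\mathrm{OPT}^\theta\le\mathrm{OPT}\,\big(G(S)+\eta P(S)\big)^{1-\theta}\le\mathrm{OPT}\cdot G(S)^{1-\theta}+\frac{\eta P(S)}{2\xi}.$$

Together with (7), this proves (1). $\square$

### 2.3 One Layer per Stage

*Proof of Theorem 1.* Let $L$ be the minimum in the statement, and suppose that $\ell+1<\gamma L$. We will show that the ratio is less than $\rho-\epsilon$.

**Parameters.** Take $C_1\ge10$ as in Lemma 1 and a large constant $C_2\ge1$. The constant $\gamma$ is chosen last. Put

$$d=\lfloor(n/M)^{1/3}\rfloor,\qquad r=\left\lceil\frac{C_1\log Q}{\log d}\right\rceil,\qquad h=\lceil C_2(r+\Delta k)\rceil,\qquad\eta=\frac{\kappa_0h}k.$$

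For small $\gamma$, the condition $2k\le M\le\gamma n$ gives

$$d\ge\max\{11,e^{2/\theta}\},\qquad \log d\ge\tfrac14\log(n/M),\qquad kd+M\le n/2.$$

Since $Q\ge n\ge d$, we have $C_1\le r\le h\le C_3k/L$, where $C_3$ depends only on $C_1$ and $C_2$. Our assumption gives $L>1/\gamma$, and in particular $\alpha^2<\gamma$. For small $\gamma$ it follows that

$$a\le1,\qquad r\le h\le k/10,\qquad 2h(\ell+1)\le k/4.\tag{8}$$

So Lemmas 1–3 apply, and $\ell+1\le T$.

**The random instance.** Choose uniformly at random a sequence of $k$ disjoint *groups* of $d$ elements each. Let $D_t$ be the union of groups $2h(t-1)+1,\dots,2ht$. Form $S^*$ by choosing one element from each group, uniformly and independently. By Lemma 3, every resulting function $f$ is $(c,\theta)$-submodular sharp, and all have the same optimal value.

Suppose that $S$ is balanced and $\omega(J(S)/k)>0$. Then $|S|>k/2$, so $(1+\theta)y\ge s-\delta\ge3/10$, and hence $\chi(y)=1$. Every balanced set therefore satisfies

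$$f(S)=1-(1-\theta s)_+^p+\varphi(s)-\eta\,\beta(s)\,\omega\!\left(\frac{|S|-b(S)}k\right).\tag{9}$$

Let $f^{(t)}(S)$ be the right side of (9) with $b$ replaced by the sum of its first $t$ terms. The function $f^{(t)}$ depends only on $D_1,\dots,D_t$. If $|S|>2k$, then $\beta(s)=0$ and $f^{(t)}(S)$ depends only on $|S|$.

**An idealized run.** Fix the random bits of the algorithm. Pad its output to size $k$, which cannot lower the value, and regard the output as the only query of an extra stage $\ell+1$. Consider the run in which queries of stage $t$ are answered by $f^{(t)}$. On answers that fit no sharp instance, we let the algorithm behave in any fixed way that respects Definition 2. We bound the probabilities of two bad events in this run.

*(i) Some query is not balanced.* Condition on the groups. This fixes all queries and leaves $S^*$ random. If a query $S$ is not balanced, then $X=|S\cap S^*|$ satisfies $X>\theta(|S|-X)+r$, and so $X>(\theta|S|+r)/2$. Independence across groups gives $\mathbb E[d^X]\le e^{|S|}$. By Markov's inequality, $S$ is unbalanced with probability at most

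$$e^{|S|}\,d^{-\theta|S|/2}\,d^{-r/2}\le d^{-r/2}.$$

*(ii) Some query of stage $t$ has size at most $2k$ and contains more than $h$ elements of a layer $D_i$ with $i\ge t$.* Condition on $D_1,\dots,D_{t-1}$, which determine the run before stage $t$. Follow one processor. Whenever a new element appears in one of its queries of size at most $2k$, reveal the layer of that element, if it has one. This information determines all answers to the processor.

At most $M$ elements are revealed. Given the past, each lies in $D_i$ with probability at most $2hd/(n-kd-M)\le4hd/n$. So $h$ or more of them lie in $D_i$ with probability at most

$$\binom Mh\left(\frac{4hd}n\right)^h\le\left(\frac{4eMd}n\right)^h\le\left(\frac{4e}{d^2}\right)^h\le d^{-h}.$$

There are at most $k$ stages and at most $k$ layers. Hence (i) or (ii) occurs with probability at most

$$kQ^2d^{-r/2}+k^2Q\,d^{-h}\le2Q^{3-C_1/2}\le1/k.$$

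**The value of the output.** Suppose that neither event occurs. Then (9) applies to every query. For a query of stage $t$ and size at most $2k$, all terms of $b$ after the first $t$ vanish. So every answer equals the true value of $f$, and the idealized run is the real run.

By (8), the output $S$ has $b(S)\le2h(\ell+1)\le k/4$. Thus $\omega(J(S)/k)=1$, and (9) at $s=1/c$ gives

$$f(S)\le\rho+\frac{2\alpha^2}\lambda-\eta\,e^{-1/\xi}.$$

Also, $f(S)/\mathrm{OPT}\le f(S)+1-\mathrm{OPT}\le f(S)+Cr/k$ by Lemma 1(3). Averaged over the instance and the random bits, the ratio is at most

$$\rho+\frac{2\alpha^2}\lambda+\frac{Cr+1}k-\kappa_0e^{-1/\xi}\,C_2\left(\frac rk+\epsilon+\alpha^2\right).$$

None of the other constants here depends on $C_2$. For large $C_2$ the expression is less than $\rho-\epsilon$, so the algorithm fails on some instance. $\square$

*Proof of Corollary 1.* Take $Q$ polynomial in $n$.

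1. An adaptive round is a stage in which each processor makes one query. Apply Theorem 1 with $M=2k$.
2. A MapReduce round is a stage with one processor per machine.
3. Let $M=2\lfloor\gamma n/2\rfloor$, and let the buffer hold at most $M/2$ elements. A stretch of $M/2$ arrivals involves at most $M$ elements, so it is a stage with one processor. A pass therefore consists of $O(1)$ stages. A random order is treated as part of the random bits.
4. Take the same $M$, with $4k\le M$, and consider a stretch of $M/2$ operations. Each of its queries of size at most $2k$ is contained in the first such query together with the elements inserted during the stretch. These are at most $2k+M/2\le M$ elements. So an algorithm with work $W$ runs in $\lceil2W/M\rceil$ stages. $\square$

### 2.4 Matching Upper Bounds

In the rest of the paper we scale $f$ so that $\mathrm{OPT}=1$. For $v\in[0,1]$, define

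$$\psi(v)=\frac{(1-v)^{1-\theta}}c,\qquad\tau(v)=\frac c\theta\big(1-(1-v)^\theta\big).$$

The function $\tau$ is increasing and convex. It satisfies $\tau'=1/\psi$ on $[0,1)$ and $\tau(\rho)=1$.

**Algorithm 1 (Threshold greedy).**

1. Make one pass, starting from $X=\emptyset$. Give each arriving element $e$ the permanent weight $f_X(e)$. Add $e$ if $|X|<k$. Otherwise let $e$ replace a lightest member of $X$ if its weight is at least twice as large. Let $\Gamma$ be the final weight of $X$, and discard $X$.
2. Start from $S=\emptyset$. For $j=0,\dots,4N$, make a pass that adds $e\notin S$ whenever $|S|<k$ and $f_S(e)\ge(4-j/N)\Gamma/k$. Return $S$.

*Proof of Theorem 2.* The resource bounds are immediate.

We first recall why $\Gamma\le1\le4\Gamma$, following Chakrabarti and Kale (2015). Submodularity gives $\Gamma\le f(X)\le1$. Let $X^+$ contain all elements ever accepted. An evicted element weighs at most half as much as its replacement, so $X^+$ has total weight at most $2\Gamma$. By submodularity, $f(X^+)\le2\Gamma$. The weight of $X$ never decreases, so each rejected element has $f_{X^+}(e)\le2\Gamma/k$. Hence $1\le f(X^+\cup S^*)\le4\Gamma$.

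The last threshold in step 2 is zero, so exactly $k$ elements are added. Let $v_i$ be the value of the first $i$ of them. An element added in pass $0$ gains at least $1/k$. In any later pass, every remaining element has failed the previous threshold, so the gain is within $1/(Nk)$ of the largest marginal value. Using (1) and submodularity, in both cases we get

$$k(v_{i+1}-v_i)\ \ge\ \max\{\psi(v_i),\,1-v_i\}-1/N.$$

Let $\bar v_i=v_i+i/(Nk)$ and $\alpha=c-1\in[0,1]$. We claim that $\bar v_k\ge\tau^{-1}(1+\alpha^2/8)$. This is clear if $\bar v_k\ge1$. Otherwise put $\tau_i=\tau(\bar v_i)$. The maximum above is decreasing in $v_i$, so convexity of $\tau$ gives

$$k(\tau_{i+1}-\tau_i)\ \ge\ \frac{\max\{\psi(\bar v_i),1-\bar v_i\}}{\psi(\bar v_i)}=\max\{1,\ c-\theta\tau_i\}.$$

Thus $\tau_i-i/k$ starts at $0$ and never decreases. If it reaches $\alpha/4$, the claim holds. If not, then $\tau_i\le\alpha/2$ for $0\le i\le\alpha k/4$. There are at least $\alpha k/4$ such steps, and each raises $\tau_i-i/k$ by at least $\alpha/(2k)$. This proves the claim.

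On $[1,c]$, the derivative of $\tau^{-1}(t)=1-(1-\theta t/c)^p$ is at least $(1-\theta)^{p-1}/c\ge1/(2e)$. Therefore $v_k\ge\rho+\alpha^2/(16e)-1/N$, and $16e<44$. $\square$

## 3 Analysis of Monotonic Sharpness

Condition (1) promises only one good element, which may be expensive to locate. Condition (2) controls a sum of marginal values, and this makes sampling effective.

**Algorithm 2 (Stochastic greedy).** Start from $S=\emptyset$ and repeat $k$ times: sample each element outside $S$ independently with probability $q$, and add a sampled element of largest marginal value, if there is one.

*Proof of Theorem 3.* Let $q=C\ln(1/\epsilon)/k$ for a large constant $C$. If $q\ge1$, we run ordinary greedy, whose work $O(nk)$ is within the bound. Assume that $q<1$.

Put $\mu=1/(c-\theta)$ and $Z(v)=(1-\rho)\,e^{\mu(1-\tau(v))}$. The logarithm of $(1-\theta t/c)^p$ is concave in $t$ and has slope $-\mu$ at $t=1$. Hence

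$$1-v\le Z(v)\qquad\text{for all }v\in[0,1].\tag{10}$$

Let $g_0=e^{-\mu}Z(1)$ and $\epsilon'=\epsilon e^{-\mu}/4$. For $c\in[1,2]$, both $\mu$ and $g_0$ lie between positive constants that depend only on $\theta$.

Consider a step from a set $S$ of value $v$ with $1-v\ge g_0$, and let $v'$ be the next value. Writing $\zeta(Y)=1-e^{-\mu Y/k}$, we claim that

$$\mathbb E[Z(v')\mid S]\ \le\ \big(1-(1-\epsilon')\zeta(1)\big)\,Z(v).\tag{11}$$

Let $m=|S^*\setminus S|$. Let $Y_1\ge\dots\ge Y_m$ be the numbers $kf_S(e)/\psi(v)$ for $e\in S^*\setminus S$, and let $\Sigma$ be their sum. The sum $W$ of the marginal values themselves satisfies $W\ge1-v$ by submodularity, and $W^\theta\ge m/(kc)$ by (2). Hence $W=W^\theta W^{1-\theta}\ge m\psi(v)/k$. It follows that

$$\Sigma\ge m\qquad\text{and}\qquad\Sigma\ge g_0k.$$

If the element corresponding to $Y_j$ is sampled, then $\tau$ grows by at least $Y_j/k$, by convexity. The expected relative decrease of $Z$ is therefore at least

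$$\sum_{j=1}^m q(1-q)^{j-1}\zeta(Y_j)\ \ge\ \min_{1\le j\le m}\,(1-e^{-qj})\,\zeta(\Sigma/j).$$

The inequality holds because the left side is concave in $(Y_1,\dots,Y_m)$, and this vector is a convex combination of the vectors with $j$ entries $\Sigma/j$ followed by zeros.

If $qj\ge\ln(1/\epsilon')$, the $j$-th term of the minimum is at least $(1-\epsilon')\zeta(1)$, since $\Sigma\ge j$. Otherwise, concavity gives $1-e^{-qj}\ge qj/(2\ln(1/\epsilon'))$ and $j\,\zeta(\Sigma/j)\ge\zeta(\Sigma)$. The term is then at least

$$\frac{q\,(1-e^{-\mu g_0})}{2\ln(1/\epsilon')}\ \ge\ \frac\mu k\ \ge\ \zeta(1)$$

for large $C$. This proves (11).

Let $v_i$ be the value after $i$ steps. Set $Z_i=Z(v_i)$ up to and including the first $i$ with $1-v_i<g_0$, and set $Z_{i+1}=e^{-\mu/k}Z_i$ from then on. If there is no such $i$, then $1-v_k\le Z_k$ by (10). If there is one, then $1-v_k<g_0\le Z_k$. Every step contracts $Z_i$ in expectation by the factor in (11), so

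$$\mathbb E[1-v_k]\le Z(0)\,e^{-\mu}\big(1+\epsilon'(e^{\mu/k}-1)\big)^k\le(1-\rho)\exp(\epsilon'e^\mu)\le1-\rho+\epsilon/2.$$

Finally, stop the algorithm if it samples more than $2nkq$ elements in total. By a Chernoff bound, this happens with probability at most $e^{-nkq/3}\le\epsilon/2$. The work is then $O(n\log(1/\epsilon))$ on every run, and the ratio is at least $\rho-\epsilon$. $\square$

## 4 Extensions

**Dynamic sharpness.** Torrico et al. (2020) also allow $c$ and $\theta$ to vary with $|S|$. Their dynamic guarantee equals $\rho$ when the parameters are constant. Theorem 1 therefore applies to any algorithm that attains their guarantee under dynamic submodular sharpness.

**Unlimited adaptivity.** Take $\eta=0$ and $M=2k$ in Section 2.3. The idealized answers then depend only on $|S|$, so only event (i) matters. Hence, for $2k\le\gamma n$, any algorithm with $Q\ge n$ queries has ratio at most

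$$\rho+O\!\left((c-1)^2+\frac{\log Q}{k\log(n/k)}\right)$$

on $(c,\theta)$-submodular sharp functions. (If $a>1$ or $r>k/10$, the bound is trivial.) At $c=1$, the target $\rho$ in our lower bounds is thus asymptotically the best ratio available with polynomially many queries.

**Scope of the lower bound.** The restriction $\theta<1$ in Theorem 1 is necessary. For $c=\theta=1$ and known $\mathrm{OPT}$, one pass with threshold $\mathrm{OPT}/k$ finds an optimal set.

Two questions remain open. Our work bound charges for changing the query set, and we do not know whether a superlinear bound holds when every query has unit cost. We also do not determine the exact number of adaptive rounds when $\Delta$ is much larger than $1/k$.
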